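# Periodic positive gradient-descent schedules that converge in dimension d and diverge in dimension d + 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $d\ge1$ we construct a periodic positive schedule under which gradient descent converges at rate $O(1/M)$ on all convex 1-smooth functions on $\mathbf R^d$ that have a minimizer, yet diverges exponentially on a strongly convex 1-smooth function on $\mathbf R^{d+1}$. Both conclusions hold throughout a cube of infinite schedules, with the same function and initial point. For any fixed $D>d$, the schedule can be chosen so that the worst cases in consecutive dimensions from $d$ to $D$ differ by factors exponential in the horizon $M$. No positive schedule has a gap of more than exponential order. We also construct one nonperiodic schedule along which the ratio tends to infinity for every pair of consecutive dimensions. The periods are very long, so the gaps concern large horizons. The proof matches a volume bound for peeling a convex set with a self-similar function.

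## 1 Schedules and dimension

Write $\mathcal F_m$ for the convex functions on $\mathbf R^m$ that have a 1-Lipschitz gradient and attain their minimum. A finite or infinite schedule $h=(h_1,h_2,\dots)$ generates the iterates

$$x_t=x_{t-1}-h_t\nabla f(x_{t-1}).\tag{1}$$

An *instance* consists of $f\in\mathcal F_m$, a minimizer $x_\star$, and a point $x_0$ with $\|x_0-x_\star\|\le1$. The worst case at horizon $M$ is

$$W_m^{(M)}(h)=\sup\{f(x_M)-f(x_\star):\ (f,x_\star,x_0)\text{ is an instance in }\mathbf R^m\}.\tag{2}$$

It is nondecreasing in $m$. Other initial distances reduce to this normalization through the rescaling $f\mapsto r^2f(\cdot/r)$.

Bell [1] proves that, for each $M\ge3$, the inequality $W_1^{(M)}<W_2^{(M)}$ holds on a cube of positive schedules. That cube extends a three-step example [2] by steps of total size below $10^{-3}$. Its radius has order $1/M$, and the certified ratio is about $1.42$.

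We show that the dimension can decide whether the method converges at all. For every $d$, Theorem 8 gives a cube of positive schedules, with radius independent of $M$, on which

$$W_d^{(M)}(h)\le C/M\qquad\text{and}\qquad W_{d+1}^{(M)}(h)\ge c\,e^{\beta M}\qquad(M\ge1),$$

where $c,C,\beta>0$ depend on $d$. Corollary 9 shows that the largest possible ratio is $e^{\Theta(M)}$ for each fixed $d$. Theorem 11 separates all dimensions with one schedule. Our bounds give a gap only for large $M$, so they do not replace [1] at short horizons.

In performance estimation the dimension enters as a rank constraint, which is inactive when $m\ge M+2$ [3]. Gaps between the line and the plane have been observed for extrapolated outputs [4] and proved for inexact gradients [5]. Dimension also affects the last iterate of the subgradient method [6], and the convergence of logistic regression with a constant step set by the curvature at the solution [7]. Periodic long steps were analyzed by Grimmer [8]. The silver rate [9] and the lower bounds in [10, 11] concern unrestricted dimension. We know of no earlier schedule whose convergence on $\mathcal F_m$ depends on $m$.

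Several ingredients come from earlier work. Ma and Chen [10] realize blockwise constant gradients by the Moreau envelope of a polyhedral function, using a new coordinate for each block. Overshooting from a nearly flat region is the mechanism of [12, 13]. Goujaud, Taylor and Dieuleveut [14] make heavy-ball cycles robust by keeping the iterates inside the pieces of a piecewise quadratic function. Lemma 2 is a cap argument in the style of Dudley [15] and Bronshteyn and Ivanov [16]. Lemma 4 adapts the trajectory comparison of [1].

## 2 The block construction

We use two standard estimates for $f\in\mathcal F_m$, $t\ge0$ and $x^+=x-t\nabla f(x)$ (see [1, Lemma 2] for the first):

$$\operatorname{Lip}(I-t\nabla f)\le\max\{1,|1-t|\},\qquad f(x^+)\le f(x)-t(1-t/2)\|\nabla f(x)\|^2.\tag{3}$$

Thus a step $t\le2$ increases neither $f$ nor the distance to a minimizer. Applying the Lipschitz bound to $x$ and $x^+$ shows that it does not increase the gradient norm either. For every $t\ge0$, the inequality $\langle\nabla f(x),x-x_\star\rangle\ge0$ gives

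$$\|x^+-x_\star\|^2\le\|x-x_\star\|^2+\|x^+-x\|^2.\tag{4}$$

**Lemma 1** (A run of small steps)**.** *Let $f\in\mathcal F_m$, and let $v$ be obtained from $w$ by steps in $(0,1]$ with sum $\tau\ge2$. Then, for every $z\in\mathbf R^m$,*

$$\|v-z\|^2+2\tau\bigl(f(v)-f(z)\bigr)+\frac{\tau^2}{4}\|\nabla f(v)\|^2\le\|w-z\|^2.\tag{5}$$

*Proof.* By (3), $f(x_t)\le f(x_{t-1})-\frac{h_t}{2}\|\nabla f(x_{t-1})\|^2$. Together with convexity, this gives

$$\|x_t-z\|^2\le\|x_{t-1}-z\|^2-2h_t\bigl(f(x_t)-f(z)\bigr).$$

Since gradient norms do not increase, $f(x_t)\ge f(v)+\frac12\|\nabla f(v)\|^2\sum_{s>t}h_s$. Substitute this bound, sum over $t$, and use $\sum_{t<s}h_th_s\ge(\tau^2-\tau)/2\ge\tau^2/4$. □

The dimension enters the upper bounds through the next estimate.

**Lemma 2** (Convex peeling)**.** *Let $\xi_1,\dots,\xi_s$ lie in one facet of $[-1,1]^m$, and let $\eta_i$ be the distance from $\xi_i$ to $\operatorname{conv}\{\xi_{i+1},\dots,\xi_s\}$. Then $\sum_{i<s}\eta_i^{m/2}$ is bounded by a constant depending only on $m$.*

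*Proof.* For $m=1$ all the distances vanish. For $m\ge2$, work in the $(m-1)$-dimensional hyperplane of the facet. Put $R=2\sqrt m\ge\eta_i$, and let $U_i$ be the closed $R$-neighborhood of $\operatorname{conv}\{\xi_i,\dots,\xi_s\}$. These sets decrease with $i$ and lie in a ball of radius $3\sqrt m$.

If $\eta_i>0$, projecting $\xi_i$ onto the hull of the later points gives a unit vector $u$ with $\langle u,x-\xi_i\rangle\le R-\eta_i$ on $U_{i+1}$. Hence $U_i\setminus U_{i+1}$ contains the cap

$$\{x:\ \|x-\xi_i\|\le R,\ \langle u,x-\xi_i\rangle>R-\eta_i\}.$$

This cap contains a cone of height $\eta_i$ over an $(m-2)$-dimensional ball of radius $\sqrt{R\eta_i}$. Its volume is therefore at least a constant times $\eta_i^{m/2}$. The caps are disjoint, which proves the bound. □

Fix integers $1\le d<D$. The construction depends on an integer $k$, which Section 4 takes large in terms of $d$ and $D$. Set

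$$A=k^{2/d},\qquad N=\lceil(5A)^{2k+2}\rceil,\qquad T_j=N^j\ \ (1\le j\le k),\qquad \Lambda_m=k^{(2/d-2/m)k}.\tag{6}$$

In particular, $1=\Lambda_d\le\Lambda_{d+1}\le\cdots$. For a positive integer $T$ and a real $a>0$, define the block

$$B(T,a)=\Bigl(\tfrac32,\ \underbrace{\tfrac12,\dots,\tfrac12}_{2T},\ aT\Bigr).\tag{7}$$

We call its last step *long* and its other steps *short*. The *amplifier* is the concatenation of $B(T_1,A),\dots,B(T_k,A)$.

A block of the amplifier can multiply the distance to a minimizer by a large factor, but only by cutting a cap from the set of directions available to later blocks. Lemma 2 limits the depths of these cuts.

**Proposition 3** (Amplification in a fixed dimension)**.** *There is $C_0\ge1$, depending only on $D$, such that for $d\le m\le D$ every iterate $x$ of the amplifier on $f\in\mathcal F_m$ satisfies*

$$\|x-x_\star\|\le C_0^k\Lambda_m\|x_0-x_\star\|.\tag{8}$$

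*Proof.* Normalize $x_\star=0$, $f(0)=0$ and $\|x_0\|\le1$. Let $y_j$ be the iterate at which block $j$ starts, with $y_{k+1}$ the final iterate. Let $w_j$ and $v_j$ be the iterates after $T_j$ and $2T_j$ of the steps of size $1/2$ in block $j$. Put $\nu_j=T_j\|\nabla f(v_j)\|$. Applying Lemma 1 to the two halves of this run gives

$$T_jf(w_j)\le\|y_j\|^2,\qquad \frac{\nu_j^2}{16}\le\|w_j-z\|^2+T_jf(z)\quad(z\in\mathbf R^m).\tag{9}$$

The choice $z=0$ gives $\nu_j\le4\|w_j\|$, so

$$\|y_{j+1}\|\le\|w_j\|+A\nu_j\le5A\|w_j\|\le5A\|y_j\|.\tag{10}$$

By the choice of $N$, it follows that

$$T_jf(w_l)\le(5A)^{2k}/N\le(5A)^{-2}\qquad(j<l\le k).\tag{11}$$

Put $r_j=\max\{1,\|w_j\|_\infty\}$, so that $r_1=1$. By (10), every iterate has norm at most $5A\sqrt m\max_jr_j$. It remains to bound $r_J$ for an index $J$ with $r_J>1$.

Call $j<J$ a *record* if $r_j<r_l$ for all $j<l\le J$. The first record has $r_j=1$. Let $\mathcal R$ be the set of the other records. If $j$ is a record and $j'$ is the next record, or $j'=J$ when there is none, then $r_{j'}=\min_{j<l\le J}r_l\le r_{j+1}$. Telescoping over the records and using (10), we obtain

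$$r_J\le5A\sqrt m\prod_{j\in\mathcal R}\Bigl(\sqrt m+\frac{A\nu_j}{r_j}\Bigr).\tag{12}$$

For $j\in\mathcal R$, the point $\xi_j=w_j/r_j$ lies on the boundary of $[-1,1]^m$. Assign it to a facet containing it. Let $Q_j$ be the convex hull of the points $\xi_l$, with $l\in\mathcal R$ and $l>j$, assigned to the same facet. Put $\eta_j=\operatorname{dist}(\xi_j,Q_j)$, or $\eta_j=\sqrt m$ if $Q_j$ is empty. Applying Lemma 2 to each of the $2m$ facets gives

$$\sum_{j\in\mathcal R}\eta_j^{m/2}\le C_1,\tag{13}$$

where $C_1$ depends only on $m$.

For $l>j$ in $\mathcal R$, the point $r_j\xi_l$ lies on the segment from $0$ to $w_l$. Convexity and (11) therefore give $T_jf\le(5A)^{-2}$ on $r_jQ_j$. Taking $z$ in (9) to be the point of $r_jQ_j$ nearest to $w_j$ yields

$$A\nu_j/r_j\le4A\eta_j+1.$$

When $Q_j$ is empty, the same bound follows from $\nu_j\le4\|w_j\|$.

Since $Ak^{-2/m}\ge1$, each factor in the product (12) is at most

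$$(\sqrt m+5)\,Ak^{-2/m}\max\{1,k^{2/m}\eta_j\}\le(\sqrt m+5)\,Ak^{-2/m}\exp\bigl(2k\eta_j^{m/2}\bigr).$$

By (13), the product is at most $(\sqrt m+5)^ke^{2C_1k}\Lambda_m$. The remaining factor $25mA^2\le25mk^4$ is absorbed into $C_0^k$. □

We complete the period with a damping block. Let $n$ be the length of the amplifier, and let $H$ be one plus its largest step. Set

$$\theta=\frac1{400\,k\,C_0^k},\qquad E=(1+H)^n,\qquad T_0=\bigl\lceil\theta^{-1}\max\{E,\,32N^{k+1}\}\bigr\rceil.\tag{14}$$

The center schedule $h^\circ$ is the infinite repetition of

$$B(T_0,\theta),\ B(T_1,A),\ \dots,\ B(T_k,A).\tag{15}$$

We number these blocks $0,\dots,k$ and write $P$ for the number of steps in one period. Every step of $h^\circ$ is at least $1/2$.

## 3 Uniform upper bounds near the periodic schedule

Throughout this section, $h$ is any infinite schedule with $\|h-h^\circ\|_\infty\le1/(4E)$. It need not be periodic, and we divide it into blocks and periods at the same indices as $h^\circ$. From now on, unnumbered constants $c,C>0$ may depend on $h^\circ$, but not on $h$, the horizon, or the instance.

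**Lemma 4** (Excursion stability)**.** *Let $d\le m\le D$ and $f\in\mathcal F_m$. Let $v$ be the iterate just before the long step of block $0$ in some period, and put $g=\nabla f(v)$. Every iterate $x$ from $v$ to the end of that period satisfies*

$$\|x-v\|\le\frac{\Lambda_m}{100k}\,T_0\|g\|.\tag{16}$$

*Proof.* The long step leads to a point $y$ with $\|y-v\|\le2\theta T_0\|g\|$. The function $\tilde f=f-\langle g,\cdot\rangle$ belongs to $\mathcal F_m$ and is minimized at $v$. Count time from $y$, and let $\tilde x_t$ be the iterates of the unperturbed amplifier on $\tilde f$, started at $y$. Proposition 3 gives

$$\|\nabla\tilde f(\tilde x_t)\|\le\|\tilde x_t-v\|\le R,\qquad R=2C_0^k\Lambda_m\theta T_0\|g\|.$$

The error $\varepsilon_t=\|x_t-\tilde x_t\|$ satisfies $\varepsilon_0=0$ and

$$\varepsilon_t\le(1+H)\varepsilon_{t-1}+\frac R{4E}+H\|g\|.$$

Hence $\varepsilon_t\le R/4+E\|g\|$ for $t\le n$. Since $E\le\theta T_0$, this is at most $R$. Thus $\|x_t-v\|\le2R$, which is (16). □

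**Proposition 5** (Upper bounds at every horizon)**.** *For all $M\ge1$,*

$$W_d^{(M)}(h)\le C/M,\qquad W_m^{(M)}(h)\le C\Lambda_m^{2M/P}\quad(d\le m\le D).\tag{17}$$

*For every $f\in\mathcal F_d$ and every initial point, the iterates converge to a minimizer.*

*Proof.* Let $X_p=x_{pP}$ for $p\ge0$, and let $v_p,g_p$ be the point and gradient of Lemma 4 in the period starting at $X_p$. Define

$$V_p=f(v_p)-f(x_\star)+\frac{T_0}{16}\|g_p\|^2.$$

The first step of block $0$ is at most $7/4$. The next $2T_0$ steps lie in $[1/4,3/4]$, so their sum $\tau$ is at least $T_0/2$. Lemma 1 gives

$$\|v_p-x_\star\|^2+T_0V_p\le\|X_p-x_\star\|^2.\tag{18}$$

By (16), the squared displacements of the $k+1$ long steps in this period sum to at most

$$(k+1)\Bigl(\frac{\Lambda_mT_0\|g_p\|}{50k}\Bigr)^2\le\frac{\Lambda_m^2}2T_0V_p.$$

Short steps do not increase the distance to $x_\star$. Applying (4) to the long steps, we obtain

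$$\|X_{p+1}-x_\star\|^2\le\|X_p-x_\star\|^2-\Bigl(1-\frac{\Lambda_m^2}2\Bigr)T_0V_p.\tag{19}$$

By (18), $0\le T_0V_p\le\|X_p-x_\star\|^2$, so $\|X_{p+1}-x_\star\|\le\Lambda_m\|X_p-x_\star\|$. Within a period, (3) allows the distance to grow by at most a constant factor. The bound $f(x)-f(x_\star)\le\frac12\|x-x_\star\|^2$ now gives the second estimate in (17).

Let $m=d$. Then $\Lambda_m=1$, and (19) gives $\sum_pV_p\le2/T_0$. We claim that $V_p$ is nonincreasing. Let $X'$ be the iterate following $X_{p+1}$. The update producing $X'$ is nonexpansive and moves $v_p$ by at most $2\|g_p\|$. Since $T_0\ge400$, (16) gives

$$\|X'-v_p\|\le\|X_{p+1}-v_p\|+2\|g_p\|\le T_0\|g_p\|/4.$$

Apply Lemma 1 to the run from $X'$ to $v_{p+1}$ with $z=v_p$, and divide by $2\tau$:

$$f(v_{p+1})-f(v_p)+\frac\tau8\|g_{p+1}\|^2\le\frac{T_0^2}{32\tau}\|g_p\|^2.$$

Because $\tau\ge T_0/2$, this implies $V_{p+1}\le V_p$. Therefore $V_p\le2/((p+1)T_0)$.

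By smoothness and (16), every iterate from $v_p$ to $X_{p+1}$ has objective gap at most $CV_p$. The steps from $X_{p+1}$ to $v_{p+1}$ do not increase $f$, and the gap before $v_0$ is at most $1/2$. This proves the first estimate in (17).

Finally, when $m=d$, the sequence $\|X_p-x_\star\|$ is nonincreasing for every minimizer $x_\star$, and every cluster point of $(X_p)$ is a minimizer. Hence $X_p$ converges to a minimizer. The constant-factor bound within a period extends this to all iterates. □

## 4 A self-similar function

Fix $m$ with $d<m\le D$. Write $\mathbf R^m=\mathbf R\times\mathbf R^{m-1}$ and $e_1=(1,0)$. We first show that the exponent in Lemma 2 is attained.

**Lemma 6** (Peeling by shells)**.** *There is $c_m\in(0,1/800]$ such that, for every $k$ and $\delta=c_mk^{-2/m}$, there are unit vectors $\omega_1,\dots,\omega_k\in\mathbf R^{m-1}$ and numbers $\alpha_1,\dots,\alpha_k\in[1/200,1/100]$ with*

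$$\alpha_j\langle\omega_i,\omega_j\rangle\le\alpha_i-4\delta\qquad(i<j).\tag{20}$$

*Proof.* Take a maximal $40\sqrt\delta$-separated set of unit vectors. The balls of that radius around its elements cover the sphere, so its size is at least a constant times $\delta^{-(m-2)/2}$. Distinct elements have inner product at most $1-800\delta$. Also take at least $1/(800\delta)$ radii in $[1/200,1/100]$, spaced $4\delta$ apart.

List all pairs of a radius and a direction in order of decreasing radius. Inequality (20) follows from the spacing when the radii differ, and from the inner-product bound when they agree. The list has at least a constant times $\delta^{-m/2}$ entries, which is at least $k$ if $c_m$ is small. □

Put $u_0=a_0=e_1$ and, for $1\le j\le k$,

$$u_j=(1,\alpha_j\omega_j),\qquad a_j=(2\delta-\alpha_j,\ \omega_j).$$

All these vectors have norms in $[1,1.01]$. For $j\ge1$,

$$\langle a_j,u_j\rangle=2\delta,\qquad\langle a_j,e_1\rangle<0,\qquad\langle a_i,u_j\rangle\le-2\delta\quad(1\le i<j).\tag{21}$$

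**Scales.** Let $S=A\delta/64$, and let $q$ be the least integer with $512S^{-q}\le\theta$. This is well defined for large $k$, since $S\to\infty$. Set

$$s_0=1,\qquad s_j=32S^{j-1-q}\quad(1\le j\le k+1),\qquad K=s_{k+1}.\tag{22}$$

With implied constants depending only on $d$ and $D$, we have $\log S=(2/d-2/m)\log k+O(1)$ and $\log(1/\theta)=O(k)$. Hence $q\log S=O(k)$ and

$$\log K=\log\Lambda_m-O(k)=\log\Lambda_{m-1}+\frac{2k\log k}{m(m-1)}-O(k).$$

We now fix $k$ so large that, for every $m\in\{d+1,\dots,D\}$,

$$S\ge1024,\qquad q\le k/2,\qquad K\ge2\Lambda_{m-1}.\tag{23}$$

It follows that $s_1\le\theta/16$, that $K\ge K\theta\ge2^{14}$, and that $N\ge25A^2\ge16/\delta^2$.

Any two of the scales $K^ps_j$, indexed by $p\in\mathbf Z$ and $0\le j\le k$, differ by a factor of at least $32$. To see this, use $s_{k+1}=Ks_0$ to index them by $1\le j\le k+1$ instead. After inversion if necessary, a ratio of two of them is $K^aS^b$ with integers $a\ge0$ and $|b|\le k$, not both zero. For $a=0$ the claim is immediate. For $a=1$ the ratio is $32$ times an integer power of $S\ge1024$. For $a\ge2$ it is at least $K^2S^{-k}\ge1024$.

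**The reference trajectory.** Define the slopes

$$\gamma_0=\frac{1+8s_1}{(1+\theta)T_0}\le\frac1{T_0},\qquad\gamma_j=\frac{\delta s_j}{8T_j}\quad(1\le j\le k),$$

and the points

$$y_1=-8s_1a_0,\qquad y_{j+1}=s_j\Bigl(u_j-\frac\delta8a_j\Bigr)-8s_{j+1}a_j\quad(1\le j\le k),\qquad y_0=\frac{y_{k+1}}K.\tag{24}$$

For $0\le j\le k$, put $b_j=\frac23(y_j-s_ju_j)$. Block $j$ of the reference trajectory starts at $y_j$. Its first step uses the gradient $b_j$ and lands at $s_ju_j$. All its other steps use the gradient $\gamma_ja_j$, and direct substitution shows that they lead to $y_{j+1}$.

One period thus ends at $Ky_0$. We extend the reference iterates $x_t^\circ$ and their prescribed gradients $g_t^\circ$ by

$$x_{t+P}^\circ=Kx_t^\circ,\qquad g_{t+P}^\circ=Kg_t^\circ.$$

By (24), each $y_j/s_j$ is within $2/S$ of one of the vectors $-8a_i$. Its norm therefore lies in $[7.9,8.1]$, and its first coordinate is at most $0.09$. Put $z_j=y_j-b_j=(y_j+2s_ju_j)/3$. Then

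$$\|b_j\|\le7s_j,\qquad\langle b_j,e_1\rangle\le-0.6s_j,\qquad\|z_j\|\le4s_j,\tag{25}$$

and

$$\langle b_j,z_j\rangle=\tfrac29\bigl(\|y_j\|^2+s_j\langle y_j,u_j\rangle-2s_j^2\|u_j\|^2\bigr)\ge11s_j^2.\tag{26}$$

By (25), $\langle b_j,\cdot\rangle\le0$ on the cone $\mathcal C=\{(t,x'):\|x'\|\le t/20\}$.

**Proposition 7** (Stable divergence)**.** *There are $\rho_m>0$, a strongly convex $f_m\in\mathcal F_m$ with $\min f_m=f_m(0)=0$, and a unit initial point such that every schedule with $\|h-h^\circ\|_\infty\le\rho_m$ satisfies*

$$f_m(x_M)\ge cK^{2M/P}\qquad(M\ge1).\tag{27}$$

*Proof.* Introduce the affine functions

$$\begin{aligned}
\psi_j(x)&=\langle b_j,x\rangle-s_j^2&&(0\le j\le k),\\
\ell_j(x)&=\gamma_j\bigl(\langle a_j,x\rangle-\delta s_j\bigr)&&(1\le j\le k),\\
\ell_0(x)&=\gamma_0\bigl(\langle e_1,x\rangle-\theta/16\bigr).
\end{aligned}$$

For $p\in\mathbf Z$, write $\ell_j^{[p]}(x)=K^{2p}\ell_j(K^{-p}x)$, and define $\psi_j^{[p]}$ in the same way. We call all these functions *pieces*. With $s=K^ps_j$, they satisfy

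$$\begin{aligned}
\psi_j^{[p]}(x)&\le7s\|x\|-s^2,\\
\ell_j^{[p]}(x)&\le\frac{\delta s(2\|x\|-\delta s)}{8T_j}\le\frac{\|x\|^2}{8N^j}\qquad(j\ge1),\\
\ell_0^{[p]}(x)&\le\gamma_0s\Bigl(\|x\|-\frac{\theta s}{16}\Bigr)\le\frac{4\|x\|^2}{\theta T_0}\le\frac{\|x\|^2}{8N^{k+1}}.
\end{aligned}\tag{28}$$

Let $\phi$ be the supremum of zero and all the pieces. It is convex, with $0\le\phi(x)\le13\|x\|^2$ and $\phi(Kx)=K^2\phi(x)$. Its Moreau envelope

$$F(x)=\min_z\Bigl\{\phi(z)+\tfrac12\|x-z\|^2\Bigr\}$$

belongs to $\mathcal F_m$, has minimum $F(0)=0$, and satisfies $F(Kx)=K^2F(x)$. Recall that $\nabla F(z+g)=g$ whenever $g\in\partial\phi(z)$.

For $0\le t<P$, consider the point $z=x_t^\circ-g_t^\circ$. We claim that the intended piece, which is $\psi_j$ at the first step of block $j$ and $\ell_j$ at its other steps, is positive at $z$, and that every other piece has at most half its value there.

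*The first step of block $j$.* Here $z=z_j$, and $\psi_j(z)\ge10s_j^2$ by (26). Any other $\psi$-piece has a scale $s\ge32s_j$ or $s\le s_j/32$, so its value is at most $28ss_j-s^2\le s_j^2$. By (28), every $\ell$-piece has value at most $2s_j^2/N\le s_j^2$.

*The other steps of block $j\ge1$.* Here $z=s_j(u_j-\lambda a_j)$ with $0\le\lambda\le\delta/4$. Thus $z\in\mathcal C$ and $\|z\|\le2s_j$. By (21), $\frac32\delta s_j\le\langle a_j,z\rangle\le2\delta s_j$, so

$$\ell_j(z)\ge\frac{\gamma_j\delta s_j}2=\frac{\delta^2s_j^2}{16T_j}.$$

The competing pieces fall into four groups.

- Every $\psi$-piece is negative, because $z\in\mathcal C$.
- For $1\le i<j$, (21) gives $\langle a_i,z\rangle<0$, so every $\ell_i^{[p]}$ is negative at $z$.
- For $i>j$ or $i=0$, (28) gives $\ell_i^{[p]}(z)\le s_j^2/(2NT_j)\le\delta^2s_j^2/(32T_j)$.
- The value $\ell_j^{[p]}(z)$ is negative for $p\ge1$, and at most $2\gamma_j\delta s_j/K$ for $p\le-1$.

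*The other steps of block $0$.* Here $z=\lambda e_1$ with

$$1\ge\lambda\ge1-(T_0+1)\gamma_0=\frac{\theta-8s_1}{1+\theta}-\gamma_0\ge\frac\theta8.$$

Hence $\ell_0(z)\ge\gamma_0\theta/16$. Every $\psi$-piece is negative at $z$, and so is every $\ell_i^{[p]}$ with $i\ge1$. Since $K\theta\ge2^{14}$, the value $\ell_0^{[p]}(z)$ is negative for $p\ge1$, and at most $\gamma_0/K\le\gamma_0\theta/32$ for $p\le-1$.

This proves the claim. The supremum of zero and the competing pieces is a finite convex function, hence continuous. Therefore $\phi$ equals the intended piece near $z$, and $\nabla F$ equals $g_t^\circ$ near $x_t^\circ$. By self-similarity, there is $r>0$ such that, for all $t\ge0$,

$$\nabla F(x)=g_t^\circ\qquad\text{whenever }\|x-x_t^\circ\|\le rK^{t/P}.\tag{29}$$

Since $g_t^\circ\ne0=\nabla F(0)$, we also have $\|x_t^\circ\|>rK^{t/P}$.

Let $f=(1-\mu)F+\frac\mu2\|\cdot\|^2$, where $\mu>0$ and $\mu(1+\max_th_t^\circ)\le1$. This function is 1-smooth and $\mu$-strongly convex. Run a schedule with $\|h-h^\circ\|_\infty\le\rho_m\le1/4$ on $f$ from $y_0$. As long as $x_{t-1}$ lies in its ball (29),

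$$x_t-x_t^\circ=(1-\mu h_t)(x_{t-1}-x_{t-1}^\circ)-(h_t-h_t^\circ)g_{t-1}^\circ-\mu h_t(x_{t-1}^\circ-g_{t-1}^\circ).$$

The last two terms have norm at most $C(\rho_m+\mu)K^{t/P}$, with $C$ independent of $\rho_m$ and $\mu$. Summing a geometric series gives

$$\|x_t-x_t^\circ\|\le\frac{C(\rho_m+\mu)}{1-K^{-1/P}}\,K^{t/P}.$$

Choose $\rho_m$ and $\mu$ so that the coefficient is at most $r/2$. By induction, every iterate stays in its ball, and $\|x_t\|\ge rK^{t/P}/2$. Hence $f(x_t)\ge\mu r^2K^{2t/P}/8$. Rescaling so that the initial point has norm one proves (27). □

## 5 Cubes with exponential gaps

**Theorem 8** (A convergence threshold in every dimension)**.** *Let $1\le d<D$. There are a periodic schedule $h^\circ$ with all steps at least $1/2$, a radius $\rho\in(0,1/4]$, constants $c,C,\beta>0$, and, for each $m=d+1,\dots,D$, a strongly convex $f_m\in\mathcal F_m$ with $\min f_m=f_m(0)=0$ and a fixed unit initial point, such that every infinite schedule in the cube*

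$$\|h-h^\circ\|_\infty\le\rho\tag{30}$$

*has the following properties.*

*(i) For every $f\in\mathcal F_d$, gradient descent converges to a minimizer from every initial point, and*

$$\frac cM\le W_1^{(M)}(h)\le W_d^{(M)}(h)\le\frac CM\qquad(M\ge1).\tag{31}$$

*(ii) For $d<m\le D$, the iterates on $f_m$ from its fixed initial point satisfy*

$$W_m^{(M)}(h)\ge f_m(x_M)\ge c\,e^{\beta M}\max\bigl\{1,\ W_{m-1}^{(M)}(h)\bigr\}\qquad(M\ge1).\tag{32}$$

*In particular, for all sufficiently large $M$, the chain $W_d^{(M)}<W_{d+1}^{(M)}<\dots<W_D^{(M)}$ holds on a full-dimensional cube of positive $M$-step schedules whose radius does not depend on $M$.*

*Proof.* Use the schedule (15), with $k$ as in (23). Let $\rho$ be the minimum of $1/(4E)$ and $\rho_{d+1},\dots,\rho_D$.

Proposition 5 gives the convergence and the upper bound in (i). For the lower bound, take $f(x)=\lambda x^2/2$ and $x_0=1$, with $\lambda=(1+2\sum_{t\le M}h_t)^{-1}$. Then $x_M\ge1-\lambda\sum_{t\le M}h_t\ge1/2$. Since the steps are bounded, $f(x_M)\ge\lambda/8\ge c/M$.

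For (ii), Proposition 7 and (23) give $f_m(x_M)\ge c\,4^{M/P}\Lambda_{m-1}^{2M/P}$. Proposition 5 gives $\max\{1,W_{m-1}^{(M)}(h)\}\le C\Lambda_{m-1}^{2M/P}$. Thus (32) holds with $\beta=(\log4)/P$. □

The exponential order in (32) cannot be improved. The upper bound below averages over scalar quadratics, a device also used in [11].

**Corollary 9** (The largest dimension gap)**.** *For each $d\ge1$ there are $c,\beta>0$ such that, for all $M\ge1$,*

$$c\,e^{\beta M}\le\sup_{h\in(0,\infty)^M}\frac{W_{d+1}^{(M)}(h)}{W_d^{(M)}(h)}\le\sup_{m\ge1}\ \sup_{h\in(0,\infty)^M}\frac{W_m^{(M)}(h)}{W_1^{(M)}(h)}\le e\cdot16^M.\tag{33}$$

*Proof.* The first inequality follows from Theorem 8, and the second from monotonicity in the dimension. For the third, put $L(t)=\max\{1,|1-t|\}$. By (3), $2W_m^{(M)}(h)\le\prod_tL(h_t)^2$.

Scalar quadratics give $2W_1^{(M)}(h)\ge\lambda\prod_t(1-\lambda h_t)^2$ for every $\lambda\in(0,1]$. For $t>0$, with the convention $0\log0=0$,

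$$\int_0^1\log|1-\lambda t|\,d\lambda=\frac{t-1}t\log|1-t|-1\ge\log L(t)-1-\frac1e.$$

The inequality is immediate for $t\le1$. It follows from $x\log x\ge-1/e$ for $1<t\le2$, and from $(\log t)/t\le1/e$ for $t>2$. Averaging the logarithm of the quadratic bound over $\lambda$ yields

$$\log\bigl(2W_1^{(M)}(h)\bigr)\ge-1+2\sum_t\log L(h_t)-2(1+1/e)M.$$

Since $2(1+1/e)<\log16$, the result follows. □

## 6 One infinite schedule for all dimensions

The schedule of Theorem 8 depends on $D$. We remove this dependence by joining finite pieces of those schedules with very long steps.

For a finite positive schedule $\pi$, possibly empty, write $W_m(\pi)$ for the worst case (2) at its end. Define $G_m(\pi)$ in the same way, with the squared terminal gradient norm in place of the objective gap. Both quantities are nondecreasing in $m$. They are finite by (3), and scalar quadratics show that they are positive.

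We use the interpolation theorem of [3]: finitely many triples $(x_i,g_i,f_i)\in\mathbf R^m\times\mathbf R^m\times\mathbf R$ are the points, gradients and values of a convex 1-smooth function on $\mathbf R^m$ if and only if

$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\tfrac12\|g_i-g_j\|^2\qquad\text{for all }i,j.\tag{34}$$

**Lemma 10** (Joining by a long step)**.** *For finite positive schedules $\pi,\sigma$, every $m\ge1$, and $Z\in\{W,G\}$,*

$$\lim_{H\to\infty}H^{-2}Z_m(\pi,H,\sigma)=G_m(\pi)\,Z_m(\sigma).\tag{35}$$

*Proof.* After $\pi$ and the step $H$, the distance to the minimizer is at most $H\sqrt{G_m(\pi)}+O(1)$. Rescaling gives the upper bound.

For the lower bound, choose nearly extremal instances $(f,0,x_0)$ for $G_m(\pi)$ and $(F,0,y_0)$ for $Z_m(\sigma)$, both with minimum value zero and with positive terminal criterion. Let $x$ and $g\ne0$ be the terminal point and gradient of the first. After rescaling the second and applying an orthogonal map, we may assume that $y_0=-g/\|g\|$. Multiplying $F$ by a number slightly below one changes its terminal criterion arbitrarily little, so we may also assume that $F$ is $(1-\varepsilon)$-smooth for some $\varepsilon>0$. Its iterates $y_j$ have nonzero gradients, since otherwise the terminal criterion would vanish.

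Put $r=H\|g\|$, and let $y_j^H$ be the iterates of $\sigma$ on $F$ from $(x-Hg)/r$. Then $y_j^H\to y_j$ as $H\to\infty$. Consider the triples of $f$ at the origin and along $\pi$, together with

$$\bigl(ry_j^H,\ r\nabla F(y_j^H),\ r^2F(y_j^H)\bigr).$$

Each of the two groups satisfies (34). After division by $r^2$, an inequality between the groups tends to an inequality (34) between $(0,0,0)$ and $(y_j,\nabla F(y_j),F(y_j))$. This limiting inequality is strict, because it holds with $1/(2(1-\varepsilon))$ in place of $1/2$ and $\nabla F(y_j)\ne0$.

For large $H$, one function in $\mathcal F_m$ therefore interpolates all the triples. Gradient descent with $(\pi,H,\sigma)$ follows them from $x_0$, which gives the lower bound. □

**Theorem 11** (Diverging gaps in every dimension)**.** *There is an infinite schedule $h^\infty$, with steps at least $1/2$ and not bounded above, such that*

$$\lim_{M\to\infty}\frac{W_{m+1}^{(M)}(h^\infty)}{W_m^{(M)}(h^\infty)}=\infty\qquad\text{for every }m\ge1.\tag{36}$$

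*Proof.* Smoothness gives $G_m\le2W_m$. A $\mu$-strongly convex function satisfies $\|\nabla f\|^2\ge2\mu(f-\min f)$. By Theorem 8 with $d=1$ and $D=i+1$, a sufficiently long prefix $\sigma_i$ of the corresponding center schedule therefore satisfies

$$G_{m+1}(\sigma_i)\ge4G_m(\sigma_i)\qquad(1\le m\le i).$$

Let $\pi_0$ be empty and put $\pi_i=(\pi_{i-1},H_i,\sigma_i)$. By Lemma 10, we can choose $H_i\ge i$ so that

$$\frac{Z_{m+1}(\pi_{i-1},H_i,\sigma)}{Z_m(\pi_{i-1},H_i,\sigma)}\ge\frac12\cdot\frac{G_{m+1}(\pi_{i-1})}{G_m(\pi_{i-1})}\cdot\frac{Z_{m+1}(\sigma)}{Z_m(\sigma)}\tag{37}$$

for both criteria $Z$, all $m\le i$, and all prefixes $\sigma$ of $\sigma_i$, including the empty one. Let $h^\infty$ be the schedule that has every $\pi_i$ as a prefix.

Fix $m$. Taking $Z=G$ and $\sigma=\sigma_i$ in (37) gives, by induction, $G_{m+1}(\pi_i)/G_m(\pi_i)\ge2^{i-m+1}$ for $i\ge m-1$. Now take $Z=W$. The last ratio in (37) is at least one, so for $i\ge m$ the ratio in (36) is at least $2^{i-m-1}$ at every horizon ending in $(H_i,\sigma_i)$. This proves (36). □
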